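# Steiner Systems as Optimal Multiple-Mutant Designs for Long Proteins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A laboratory that can screen only $K$ variants of a protein wants the best of them to be as fit as possible. In the Gaussian model of Nov and Wein, the optimal choice is known when each variant carries one mutation. For $p\ge2$ mutations, they proposed minimizing total covariance as a heuristic.

We determine the structure of the exact optimum for every fixed $p$, all positive site and residue variances, and any noise level. We assume that the budget uses every site (or every mutation) $d\ge2$ times, that a Steiner system or its dual with these parameters exists and tiles the protein, and that the protein is longer than a fixed power of $d$. Every optimal design then splits into disjoint systems of this kind.

For double mutants with independent, identically distributed additive effects and no noise, we prove a result for every length and every effect distribution. At any budget that they exactly fill, disjoint cliques of nearly equal size stochastically maximize the best fitness. This extends the sharp lower bound on the number of independent sets in a graph to all threshold constraints.

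**Key words:** protein design, fitness landscape, Gaussian maxima, Steiner system, graph homomorphism.

## 1. INTRODUCTION

PROTEIN ENGINEERS IMPROVE A MOLECULE by making variants of it, measuring them, and keeping the best. When variants carry several mutations, the engineer must decide both how often to use each mutation and which mutations to put together. Variants that overlap tend to succeed or fail together, so the pattern of overlaps affects the outcome.

Nov and Wein (2005) posed this question in a Gaussian model of fitness. Their problem (22) asks for $K$ variants, each with $p$ mutations, whose expected maximal fitness is largest. They solved it for $p=1$ with a majorization theorem of Tong (1988). For $p\ge2$ they suggested minimizing the sum of the covariances, and they built an ordered list of variants whose initial segments do so. That criterion controls how often each site and mutation appears. It leaves open which ones should appear together.

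The general theory of Gaussian maxima does not answer this. Slepian's (1962) inequality compares entrywise ordered covariance matrices, but distinct matrices with the same total are never so ordered. Mulgund (2026a, 2026b) proved that the regular simplex is extremal for Gaussian maxima, which identifies an optimum only when all $K$ variants can be made equidistant. The approximation scheme of Mehta *et al.* (2020) concerns independent candidates. Classical design theory establishes the optimality of balanced block designs (Kiefer, 1975), but its objective is estimation.

The closest exact results come from extremal graph theory. Disjoint cliques minimize the number of independent sets among regular graphs (Cutler and Radcliffe, 2014). Sah *et al.* (2019) extended the bound to all degree sequences, and Lee and Seo (2026) proved that cliques are minimizers for all antiferromagnetic models, whose interaction matrices have one positive eigenvalue. Double mutants lead to the interaction $1\{x+y\le t\}$, which lies outside that class. With $x,y\in\{0,1,2\}$ and $t=2$, it already has two positive eigenvalues.

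In this paper we show that optimal designs break into small modules, with as many overlaps as possible closed up inside each module. We prove this in three settings.

- **Additive double mutants.** Theorem 3 proves the clique bound for every threshold interaction. It solves the double-mutant problem for independent, identically distributed effects without noise, at budgets filled by cliques of nearly equal size.
- **Long proteins.** Theorem 4 treats every $p$ in the full model, with positive site and residue variances, under existence and divisibility conditions. For example, suppose that the length $n$ is a large multiple of 39 and that $19n/3$ triple mutants can be screened. Every optimal design then divides the sites into groups of 39 and places a Steiner triple system with no Pasch configuration on each group.
- **Weak clustering.** Theorem 7 obtains modules of sites without a lower bound on the length, provided the site variance is small enough.

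Section 2 describes the model and the modules. It also shows that, on suitable initial segments, the list of Nov and Wein is the worst of the covariance-minimizing designs. Section 3 treats double mutants, Section 4 treats general $p$, and Section 5 discusses what remains open. The published tools we use are stated in the Appendix.

## 2. MODELING THE DESIGN PROBLEM

We state the problem in Section 2.1, define modules in Section 2.2, and examine the covariance-minimizing list in Section 2.3.

### 2.1. The model

A protein has $n$ sites, each with $q$ possible substitutions ($q=19$ for natural residues). A *mutation* is a site together with a substitution. A *$p$-mutant* is a set $s$ of $p$ mutations at distinct sites. Its fitness is

$$F_s=\sum_{(i,r)\in s}\big(\mu_i+\tilde f_i(r)\big)+\epsilon_s,$$

where $\mu_i\sim N(m,\sigma_S^2)$, $\tilde f_i(r)\sim N(0,\sigma_R^2)$ and $\epsilon_s\sim N(0,\sigma_N^2)$ are all independent. A *design* $D$ is a set of $K$ distinct $p$-mutants. It is *optimal* if it maximizes $E[\max_{s\in D}F_s]$.

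Put $V=p(\sigma_S^2+\sigma_R^2)+\sigma_N^2$, $\alpha=\sigma_S^2/V$ and $\beta=\sigma_R^2/V$. The variables $Y_s=(F_s-pm)/\sqrt V$ are standard normal. If two variants share $a$ sites and $b$ mutations, their correlation is

$$\alpha a+\beta b. \tag{1}$$

We also consider *lists*, in which a variant may be repeated with fresh noise. For a list $D$, let $Z_D(t)=P(Y_s\le t\text{ for all }s\in D)$. Then

$$E\Big[\max_{D'}Y_s\Big]-E\Big[\max_DY_s\Big]=\int_{\mathbb R}\big(Z_D(t)-Z_{D'}(t)\big)\,dt. \tag{2}$$

A list defines two hypergraphs whose blocks are its variants. The points of the *site hypergraph* are the $n$ sites, and the points of the *mutation hypergraph* are the $qn$ mutations.

Suppose that $\sigma_R>0$. Let $D^\circ$ be obtained from $D$ by giving every variant its own independent residue effects. Its correlations are $\alpha a$, so it is a list in the model with $q=1$ and with $(\alpha/2,\alpha/2)$ in place of $(\alpha,\beta)$. Its covariance matrix is nonsingular. By Appendix A,

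$$Z_D(t)\ge Z_{D^\circ}(t),\quad\text{strictly if some mutation is used twice.} \tag{3}$$

Conversely, any site hypergraph with degrees at most $q$ can be realized by a design that uses no mutation twice.

### 2.2. Modules

Let $p,d\ge2$. A *$(p,d)$-module* is a hypergraph with blocks of size $p$ in which every point lies in $d$ blocks, two blocks share at most one point, and:

- if $d\ge p$, every two points lie in a common block (a Steiner system);
- if $d<p$, every two blocks meet (the dual of a Steiner system).

The number $v$ of points is $d(p-1)+1$ in the first case and $p(p(d-1)+1)/d$ in the second. For $p=2$, a module is a clique on $d+1$ points. Appendix C lists other cases in which modules exist. A hypergraph is *modular* if all its components are $(p,d)$-modules. In particular, it has no unused points.

Modules are characterized by a local count. Two blocks are *neighbors* if they meet, and a *triangle* is a set of three blocks that meet pairwise, possibly all in one point. A block is *regular* if each of its points has degree $d$ and it shares at most one point with every other block. Set

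$$\theta=\tfrac12\,p(d-1)\big[d-2+(p-1)(\min\{p,d\}-1)\big].$$

**Lemma 1.** *If a block $s$ and its neighbors are regular, then $s$ lies in at most $\theta$ triangles. Equality holds in a module. Conversely, suppose that all blocks within distance two of $s$ are regular, and that $s$ and each of its neighbors lie in $\theta$ triangles. Then the component of $s$ is a module.*

*Proof.* The block $s$ has $p(d-1)$ neighbors. Fix a neighbor $s'$ meeting $s$ at $x$. There are $d-2$ further blocks through $x$.

Any other block meeting both contains a point $y\in s\setminus\{x\}$ and a point $z\in s'\setminus\{x\}$. At most $d-1$ such blocks contain a given $y$, and at most one contains a given pair $(y,z)$. This proves the bound, and the defining property of a module gives equality.

For the converse, first let $d<p$. Equality at a block says that its neighbors meet pairwise. Applied to the neighbors of $s$, this shows that no block is at distance two from $s$. Applied to $s$, it shows that all blocks of the component meet.

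Now let $d\ge p$. Equality at a block $u$ says that any point of $u$ and any point of a neighbor of $u$ lie in a common block. Fix $x\in s$, and let $\Omega$ be the union of the blocks through $x$. Equality holds at each of these blocks. Hence every block meeting $\Omega$ is contained in $\Omega$, and any two points of $\Omega$ lie in a common block. ∎

### 2.3. The covariance-minimizing list

Let $\sigma_S,\sigma_R>0$, $p\mid n$, $d\le q$ and $K=nd/p$. The designs of least total covariance are those that use every site $d$ times and no mutation twice (Nov and Wein, 2005, Appendix F). The first $K$ entries of the list given there divide the sites into groups of $p$ and mutate each group $d$ times.

**Proposition 2.** *Under these assumptions, that design has the stochastically smallest maximal fitness of all covariance-minimizing designs.*

*Proof.* In any covariance-minimizing design, the fitness values are independent given $\mu=(\mu_i)$. Put $W_s=P(Y_s\le t\mid\mu)$. The $W_s$ all have the same law, say that of $W$, and each $\mu_i$ enters $d$ of them. Finner's inequality (Appendix B) gives

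$$Z_D(t)=E\prod_sW_s\le\big(E[W^d]\big)^{n/p}.$$

The listed design attains equality. ∎

## 3. OPTIMAL CHOICE OF 2-MUTANTS

When $\sigma_S=\sigma_N=0$, a design of 2-mutants is a simple graph on the mutations, and the fitness of an edge is the sum of two independent vertex weights. The weights in this section need not be normal.

Let the vertices $u$ of a finite simple graph $G$ have degrees $d_u$ and independent, identically distributed real weights $x_u$. Fix $t$, and put

$$Z_G=P(x_u+x_w\le t\text{ for every edge }uw).$$

Write $Z_r$ for this probability on the clique with $r$ vertices.

**Theorem 3.** *For every weight distribution and every $t$,*

$$Z_G\ \ge\ \prod_u Z_{d_u+1}^{\,1/(d_u+1)}. \tag{4}$$

*Suppose that $G^*$ is a disjoint union of cliques whose sizes differ by at most one, with the same numbers of vertices and edges as $G$. Then $Z_G\ge Z_{G^*}$. If the weights have an everywhere positive continuous density, this inequality is strict unless $G\cong G^*$.*

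Weights in $\{0,1\}$ with $t=1$ recover the independent-set bound of Sah *et al.* (2019). Our proof borrows the familiar step of deleting a closed neighborhood from that setting, and applies it to the vertex of largest weight.

*Proof.* Shift the weights so that $t=0$. Replace $x_u$ by $x_u-\varepsilon U_u$, where the $U_u$ are independent with density $ye^{-y}$ on $y>0$. All the probabilities above converge to their original values as $\varepsilon\downarrow0$. We may therefore assume that the weights have a continuous density $\psi$, and that $N(\ell)=P(x_u\le-\ell)$ is positive for all $\ell$.

For $\ell\ge0$, let $Z_G(\ell)$ be the probability that all edge constraints hold and all weights are at most $\ell$. At $\ell=0$ the constraints are automatic, so $Z_G(0)=N(0)^{|G|}$.

Suppose that the largest weight is $\ell>0$ and is at $u$. The neighbors of $u$ must have weights at most $-\ell$, and all edges at those neighbors are then satisfied. Writing $\Gamma_u$ for the set consisting of $u$ and its neighbors, we get

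$$Z_G'(\ell)=\psi(\ell)\sum_uN(\ell)^{d_u}\,Z_{G-\Gamma_u}(\ell). \tag{5}$$

*Cliques.* Equation (5) gives $Z_r(\ell)=N(0)^r+r\int_0^\ell N^{r-1}\psi$. Put $z_r=Z_r(\ell)^{1/r}$ and $y_r=N(\ell)/z_r$. Then

$$(\log z_r)'=(\psi/N)\,y_r^{\,r}. \tag{6}$$

We need two facts about the dependence on $r$. First, $y_r^{\,r}$ is nonincreasing, because $N$ is nonincreasing and

$$y_r^{-r}=\Big(\frac{N(0)}{N(\ell)}\Big)^r+\frac r{N(\ell)}\int_0^\ell\Big(\frac{N}{N(\ell)}\Big)^{r-1}\psi .$$

Second, $\log z_r$ is nonincreasing and convex, also at $\ell=\infty$. It is constant if $\psi$ vanishes on $(0,\ell)$. Otherwise $\log z_r=\log N(0)+\Psi(r,\lambda(r))$, where

$$e^{\lambda(r)}=\frac1{N(0)}\int_0^\ell\Big(\frac N{N(0)}\Big)^{r-1}\psi,\qquad 
\Psi(r,\lambda)=\frac{\log(1+re^\lambda)}r=\int_0^1\frac{dy}{e^{-\lambda}+ry}.$$

The function $\lambda$ is nonincreasing, and it is convex by Hölder's inequality. We have $\Psi_r<0<\Psi_{rr}$. Also $\Psi_\lambda=1/(e^{-\lambda}+r)>0$, so $\Psi_{r\lambda}<0<\Psi_{\lambda\lambda}$. By the chain rule, $\log z_r$ is strictly decreasing and strictly convex.

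*General graphs.* Write $r_u=d_u+1$, $z_u=z_{r_u}$, $y_u=y_{r_u}$ and $\Pi(\ell)=\prod_uz_u$. We prove that $Z_G(\ell)\ge\Pi(\ell)$ for all $\ell$, by induction on the number of vertices. The graph with no vertices is trivial, and the two sides always agree at $\ell=0$.

Deleting vertices can only lower degrees. The induction hypothesis and the second fact therefore give $Z_{G-\Gamma_u}\ge\prod_{w\notin\Gamma_u}z_w$. By (5) and (6),

$$Z_G'-\Pi'\ \ge\ \frac{\psi\,\Pi}N\sum_u y_u^{r_u}\Big(\prod_{w\sim u}\frac{y_w}{y_u}-1\Big).$$

Since $y-1\ge\log y$, the sum is at least

$$\sum_{\text{edges }uw}\big(y_u^{r_u}-y_w^{r_w}\big)\big(\log y_w-\log y_u\big).$$

If $r_u\le r_w$, both factors are nonnegative by the two facts, and the expression is symmetric in $u,w$. Thus $Z_G'\ge\Pi'$, which completes the induction. Letting $\ell\to\infty$ proves (4).

The degrees of $G^*$ differ by at most one and have the same sum as those of $G$. By convexity, the right side of (4) is at least $Z_{G^*}$.

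Finally, let $\psi>0$ everywhere, so that no smoothing is needed. If $G$ is not a disjoint union of cliques, then deleting some $\Gamma_u$ lowers the degree of a remaining vertex, and $Z_G'>\Pi'$ for all $\ell>0$. If $G$ is such a union, strict convexity shows that equality forces the degrees of $G^*$. ∎

In the protein model, $G^*$ has $qn$ vertices and is a legitimate design whenever its cliques have at most $n$ vertices. To realize it, list the mutations by cycling through the sites and cut the list into consecutive runs. When $\sigma_S=\sigma_N=0$, this design maximizes the probability of exceeding every fitness target at once.

The restriction to noiseless fitness cannot simply be dropped from Theorem 3. Appendix D gives a counterexample with non-normal weights and noise.

## 4. OPTIMAL CHOICE OF $p$-MUTANTS

We return to the full Gaussian model. A *Pasch configuration* is a set of four blocks that meet pairwise in six distinct points.

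**Theorem 4.** *Fix $p\ge2$, $q$, and variances with $\sigma_S,\sigma_R>0$ and $\sigma_N\ge0$. There is a constant $C$ such that the following holds whenever $d\ge2$, a $(p,d)$-module exists, its size $v$ divides $n$, and $n\ge d^{\,C}$.*

*(a) If $d\le q$ and $K=nd/p$, every optimal design has a modular site hypergraph and uses no mutation twice. If $d>p$, each of its modules has the fewest Pasch configurations that a $(p,d)$-module can have.*

*(b) If $K=qnd/p$, every optimal design has a modular mutation hypergraph.*

If $p=2$ or $d\le p$, the designs described in (a) all have the same covariance matrix up to relabeling. They are then exactly the optimal designs.

Section 4.1 expands $\log Z_D$ over small sets of variants. Section 4.2 rebuilds an arbitrary design out of modules, and Section 4.3 shows that rebuilding helps at every high threshold. Section 4.4 completes the proof, and Section 4.5 treats weak clustering.

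In Sections 4.1–4.4, constants depend only on $p,q,\alpha,\beta$, where $\alpha,\beta>0$. We consider lists whose correlations are all less than one; by (1), these take finitely many values. We put $\rho=\alpha+\beta$. The symbol $\Lambda$ denotes a constant power of $d$ that may change from line to line.

### 4.1. An expansion with a local remainder

Fix a list $L$ and a threshold $t$ with $\bar\Phi(t)=1-\Phi(t)\le1/10$, where $\Phi$ is the standard normal distribution function. For $U\subseteq L$, define

$$\pi(U)=P(Y_s>t\text{ for all }s\in U),\qquad \kappa(U)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\log Z_T .$$

By Möbius inversion, $\log Z_L=\sum_{U\subseteq L}\kappa(U)$. Call two variants *linked* if they share a site. If $U$ is disconnected under this relation, independence gives $\kappa(U)=0$.

The next lemma is in the spirit of the cumulant expansions of Mousset *et al.* (2020). We need a version whose error involves only the part of the design that is being changed.

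**Lemma 5.** *If $1\le|U|\le5$, then $|\kappa(U)|=O(\pi(U))$. If $X\subseteq L$ and $k\le4$, then*

$$\log Z_L-\log Z_{L\setminus X}=\sum_{\substack{U\cap X\ne\emptyset\\|U|\le k}}\kappa(U)+O\Bigg(\sum_{\substack{S\text{ connected},\ S\cap X\ne\emptyset\\|S|=k+1}}\pi(S)\Bigg).$$

*The implied constants are absolute.*

*Proof.* For disjoint $S,A\subseteq L$ with $1\le|S|\le5$, put

$$\kappa(S\mid A)=\sum_{S\subseteq U\subseteq S\cup A}\kappa(U)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log Z_{T\cup A}.$$

For $z\in[0,1]^S$, let $g(z)$ be the expectation of $\prod_{s\in S}(1-z_s1\{Y_s>t\})$ given that $Y_s\le t$ for all $s\in A$. The last sum is a mixed difference of $\log g$, so

$$\kappa(S\mid A)=\int_{[0,1]^S}\ \sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{T\in\mathcal P}\frac{\partial_Tg}{g}\ dz, \tag{7}$$

where $\mathcal P$ runs over the partitions of $S$.

The $Y_s$ are increasing functions of independent variables. Harris's inequality (Appendix B) therefore gives

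$$g\ge1-5\bar\Phi(t)\ge\tfrac12,\qquad|\partial_Tg|\le\pi(T),\qquad\prod_{T\in\mathcal P}\pi(T)\le\pi(S).$$

Hence $|\kappa(S\mid A)|=O(\pi(S))$. Taking $A=\emptyset$ proves the first claim.

Now order $L$ so that $X$ comes first. Explore a set $U$ by starting from its least element and repeatedly adding the least new element of $U$ linked to those already chosen. If this reaches $k+1$ elements, stop and call the result $S(U)$. This always happens when $U$ is connected and $|U|>k$. Moreover, $S(U)$ meets $X$ exactly when $U$ does.

Fix a possible outcome $S$. We have $S(U)=S$ exactly when $U$ contains $S$ and omits every element that would have been preferred at some step. Such sets form an interval $S\subseteq U\subseteq S\cup A$, so their total contribution is $\kappa(S\mid A)$. Summing over $S$ finishes the proof. ∎

We next compare the sizes of the terms. Put $\gamma_j(r)=j/(2+2(j-1)r)$. If $U$ has $j$ elements and average pairwise correlation $r$, the normal tail bound for $\sum_{s\in U}Y_s$ gives

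$$\pi(U)\le e^{-\gamma_j(r)t^2}.$$

If every correlation in $U$ equals $r$, integrating the density over $[t,t+1]^j$ gives $\pi(U)\ge e^{-\gamma_j(r)t^2-O(t)}$.

For $0<r<1$, the exponent $\gamma_j(r)$ is strictly increasing and strictly subadditive in $j$. For $j\ge2$ it is strictly decreasing in $r$. By subadditivity, the one-part partition dominates (7) when all correlations in $U$ equal some $r>0$. In that case,

$$\kappa(U)=(-1)^{|U|}\,\pi(U)\,(1+o(1))\qquad(t\to\infty). \tag{8}$$

Let $f(r)$ be the value of $\kappa$ on a pair with correlation $r$, so that $f(0)=0$. Let $\pi_j$ and $\kappa_j$ be the values on $j$ variants whose correlations all equal $\rho$. Comparing exponents yields $\delta>0$ such that, for large $t$ and with $\eta=e^{-\delta t^2}$:

- **(E1)** If $r'<r$ are possible correlations, then $0\le f(r')\le\eta f(r)$.
- **(E2)** If $|U|\in\{3,4\}$ and the largest correlation in $U$ is $r>0$, then $\pi(U)\le\eta f(r)$.
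- **(E3)** Let $j\in\{3,4\}$, and suppose that no correlation in $U$ exceeds $\rho$. If $|U|=j+1$, or if $|U|=j$ and some correlation is below $\rho$, then $\pi(U)\le\eta\pi_j$.

### 4.2. Rebuilding a design

Let $D$ be a list of $K=qnd/p$ variants whose mutation hypergraph is not modular. Assume that a module exists, that $v\mid n$, and that $n\ge2qv^4$. Until the end of Section 4.3, components, neighbors and triangles refer to the mutation hypergraph.

Call a pair of variants *heavy* if it shares at least two sites and has correlation at least $\rho$. Any other pair has correlation at most $\rho$, with equality exactly when $a=b=1$.

Call a component *good* if it is a module and none of its variants belongs to a heavy pair. The mutations of a good component lie at distinct sites. For $d\ge p$, this is because any two of them occur in one variant. For $d<p$, two variants with different mutations at one site would also share a mutation elsewhere, and would form a heavy pair.

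Let $B$ be the set of mutations outside good components, and let $X_0$ be the set of variants outside them. Then $|B|$ is a positive multiple of $v$, and $|X_0|=|B|d/p$. We construct decompositions

$$D=R\cup X,\qquad D'=R\cup X'$$

with the following properties:

1. $R$ is a union of good components, and $D'$ is modular.
2. Each variant of $X'$ shares at most one site with any other variant of $D'$.
3. $|X|=|X'|\le v|X_0|$.

*Few good components.* If there are fewer than $q^2v^3$ of them, then $|B|\ge qn/2$, so $K\le2|X_0|$. Take $R=\emptyset$, and label the sites by $\mathbb Z_{n/v}\times\{0,\dots,v-1\}$. For each $c\in\mathbb Z_{n/v}$ and each substitution $j\in\{0,\dots,q-1\}$, place a module on the sites $\{(c+jk,k):0\le k<v\}$, using substitution $j$ throughout. Since $n/v>(q-1)(v-1)$, two of these modules share at most one site.

*Many good components.* Otherwise, start with the family of good components and split $B$ into rows of $v$ mutations. We absorb one row at a time.

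Call two sites *close* if they are equal or lie in a common module of the current family. A site lies in at most $q$ modules. Hence, given at most $v$ sites, at most $q^2v^2$ modules contain a site close to one of them.

We can therefore choose $v-1$ modules greedily and write them under the given row, forming a $v\times v$ array in which sites from different rows are never close. Replace the chosen modules by $v$ new modules, one on each column.

Each column has distinct sites and shares at most one site with any remaining module. Two columns also share at most one site, since only the row from $B$ can repeat a site. The family has grown, so the procedure can continue until $B$ is absorbed. It creates at most $|B|$ modules, each with $vd/p$ variants. All three properties follow.

### 4.3. Comparing the two designs

**Proposition 6.** *There is a constant $C_0$ such that, for all $t\ge t_0=C_0\sqrt{\log d}$,*

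$$\log Z_D(t)-\log Z_{D'}(t)\ \ge\ \pi_3/\Lambda .$$

*Proof.* By taking $C_0$ large, we can make $\eta$ smaller than any prescribed negative power of $d$.

*Bounding the degrees.* Let $k_x$ be the number of uses of mutation $x$ in $D$, and put $I=\sum_x|k_x-d|$. Note that $\sum_x(k_x-d)=0$.

Whenever $k_x>6d$, divide the uses of $x$ into groups of size between $3d$ and $6d$. In each group, replace $x$ by a new mutation at a new site. This gives a list $\tilde D=R\cup\tilde X$ on a longer protein.

No overlap has increased, so $Z_D\ge Z_{\tilde D}$ by Appendix A. In both $\tilde D$ and $D'$, a variant is linked to at most $6pqd$ others. We apply Lemma 5 with $k=3$ to both lists and subtract. The terms $\log Z_R$ cancel, and so do the terms with $|U|=1$.

*Pairs.* Write

$$f(\alpha a+\beta b)=a\,f(\alpha)+b\,\big(f(\rho)-f(\alpha)\big)+e(a,b). \tag{9}$$

Then $e(a,b)=0$ for $a\le1$. For $a\ge2$, (E1) gives $e(a,b)\ge f(\alpha a+\beta b)/2$.

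The sum of $b$ over all pairs equals the sum of $\binom{\deg}2$ over mutations. For a mutation of degree $k$ that was not split,

$$\binom k2-\binom d2-\Big(d-\frac12\Big)(k-d)=\frac{(k-d)^2}2\ge\frac{|k-d|}2 .$$

A split mutation still supplies at least $kd$ pairs, and the same lower bound holds with $kd$ in place of $\binom k2$. So the sum of $b$ in $\tilde D$ exceeds that in $D'$ by at least $I/2$.

The sum of $a$ equals the sum of $\binom{\deg}2$ over sites. Every site has degree $qd$ in $D'$, and splitting removes at most $2I$ incidences from the original sites. The same identity with $qd$ in place of $d$ shows that the sum of $a$ in $\tilde D$ is at least that in $D'$ minus $2qdI$.

Let $H$ be the sum of $f(\alpha a+\beta b)$ over the heavy pairs of $\tilde D$. These pairs lie in $\tilde X$, while pairs meeting $X'$ have $e=0$. By (9) and (E1), the pair terms contribute at least

$$\frac I2\big(f(\rho)-f(\alpha)\big)-2qdI\,f(\alpha)+\frac H2\ \ge\ \frac{If(\rho)+H}4 \tag{10}$$

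to $\log Z_{\tilde D}-\log Z_{D'}$.

*Triangles.* Let $\tilde T$ and $T'$ count the triples in $\tilde X$ and $X'$, respectively, all of whose pairs have $a=b=1$. By Lemma 1, $3T'=\theta|X|$.

*Mark* a variant of $\tilde X$ if it belongs to a heavy pair of $\tilde D$, or if in $D$ it used a site carrying some mutation with $k_x\ne d$. The number $J$ of marked variants satisfies

$$J\le(qd+1)I+2H/f(\rho). \tag{11}$$

An unmarked variant is regular, and it has the same overlaps in $D$ and $\tilde D$.

Call a variant of $\tilde X$ *interior* if it and its neighbors are unmarked. By Lemma 1, an interior variant lies in at most $\theta$ triangles. Let $J'$ be the number that lie in fewer. At most $\Lambda J$ variants of $\tilde X$ are not interior, and each lies in at most $\Lambda$ triangles. Therefore

$$3(T'-\tilde T)\ge J'-\Lambda J.$$

Every variant coming from $X_0$ is within distance two of a variant counted by $J$ or $J'$. Otherwise, Lemma 1 would make its component a module of unmarked variants, and hence a good component of $D$. Thus $|X_0|\le\Lambda(J+J')$. Property 3 now gives

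$$T'-\tilde T\ \ge\ |X|/\Lambda-\Lambda J. \tag{12}$$

By (8), $\kappa_3=-\pi_3(1+o(1))$ is negative. These triples therefore contribute $|\kappa_3|(T'-\tilde T)$.

*Remaining terms.* Consider the other connected sets of size three or four that meet $\tilde X$ or $X'$. If such a set contains a heavy pair, its largest correlation is attained by a heavy pair. Each heavy pair lies in at most $\Lambda$ of the sets, and $D'$ has no heavy pairs. By (E2), these sets contribute at most $\Lambda\eta H$ in absolute value.

There are at most $\Lambda|X|$ sets left. By (E3), they contribute at most $\Lambda\eta|X|\pi_3$ in absolute value.

Finally, (11) and (E2) give $J\pi_3\le\Lambda\eta\,(If(\rho)+H)$. Combining these estimates with (10) and (12),

$$\log Z_{\tilde D}-\log Z_{D'}\ \ge\ \Big(\frac14-\Lambda\eta\Big)\big(If(\rho)+H\big)+\Big(\frac1\Lambda-\Lambda\eta\Big)|X|\,\pi_3 .$$

Since $|X|\ge1$, the proposition follows when $C_0$ is large. ∎

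### 4.4. From high thresholds to expected fitness

Suppose that $D'$ is modular and that

$$\log Z_D-\log Z_{D'}\ge\bar\Phi(t)^4/\Lambda\qquad\text{for all }t\ge t_0. \tag{13}$$

We claim that $D'$ has strictly larger expected maximal fitness when $n\ge d^{\,C}$ and $C$ is large.

The integrand in (2) is nonnegative above $t_0$. Put $t_1=\sqrt{2\log K}$, which exceeds $t_0$. On $[t_1,t_1+1]$ we have $Z_{D'}\ge1-K\bar\Phi(t_1)\ge1/2$ and $\bar\Phi(t)^4\ge K^{-5}$. This interval contributes at least $K^{-5}/\Lambda$, which is at least a fixed negative power of $n$.

On the other hand, a greedy choice finds $M\ge K/(pqd)=n/p^2$ variants of $D'$ with disjoint sites. Their fitness values are independent, so

$$\int_{-\infty}^{t_0}Z_{D'}\,dt\le\int_{-\infty}^{t_0}\Phi^M\,dt\le(t_0+1)\,e^{-(M-1)\bar\Phi(t_0)} .$$

For large $C$ we have $\bar\Phi(t_0)\ge n^{-1/2}$, so this bound decays faster than every power of $n$. Hence (2) is positive, as claimed.

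*Proof of Theorem 4.* By Harris's inequality, $\pi_j\ge\bar\Phi(t)^j$, so Proposition 6 implies (13). Distinct variants have correlation at most $1-\beta$, so the proposition applies to every nonmodular design of size $qnd/p$. This proves (b).

For (a), let $D$ be optimal, and apply the same argument to $D^\circ$ in the model with $q=1$. If $D^\circ$ were not modular, some modular list would be strictly better than $D^\circ$, and hence than $D$ by (3). That list can be realized as a design because $d\le q$, a contradiction. So $D^\circ$ is modular and can itself be realized. The strict part of (3) then shows that $D$ uses no mutation twice.

The modules of $D$ are now independent. Suppose that $d>p$ and that one of them, $\mathcal M$, has more Pasch configurations than some other $(p,d)$-module $\mathcal M'$. The two modules have the same number of blocks, the same number of neighbors per block, and the same number of triangles. Their terms $\kappa(U)$ with $|U|\le3$ therefore have the same sum.

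Four pairwise meeting blocks can be of three kinds:

- All four share a point. There are $v\binom d4$ such sets.
- Exactly three share a point. There are $\frac{vd}p(v-p)\binom p3$ such sets, one for each choice of a block, a point outside it, and three points on it.
- They form a Pasch configuration.

Thus $\mathcal M$ has more pairwise meeting quadruples than $\mathcal M'$. Each contributes $\kappa_4=\pi_4(1+o(1))$. By Lemma 5 with $k=4$ and (E3), all other terms total at most $\Lambda\eta\pi_4$. Hence $\log Z_{\mathcal M}-\log Z_{\mathcal M'}\ge\pi_4/2$ for $t\ge t_0$, after enlarging $C_0$ if needed.

Replacing $\mathcal M$ by $\mathcal M'$ gives (13), which contradicts optimality. ∎

### 4.5. Weak clustering

The same modules are optimal for short proteins when the site effects are weak.

**Theorem 7.** *Let $p\ge2$, $2\le d\le q$ and $K=nd/p$. Suppose that a $(p,d)$-module exists and that $v\mid n$. There is $\alpha_0=\alpha_0(n,p,d)>0$ such that, if $\sigma_R>0$ and $0<\alpha<\alpha_0$, every optimal design has a modular site hypergraph and uses no mutation twice.*

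*Proof.* By (3), it suffices to show that the best of the finitely many site hypergraphs, with correlations $\alpha a_{ss'}$, are modular.

Introduce indeterminates $\xi_s$, the polynomial $Q=\sum_{\{s,s'\}}a_{ss'}\xi_s\xi_{s'}$, and the linear functional

$$\Big\langle\prod_s\xi_s^{k_s}\Big\rangle=\prod_s\frac{\Phi^{(k_s)}(t)}{\Phi(t)} .$$

By Appendix A, the $j$th derivative of $Z_D(t)$ in $\alpha$ at zero is $\Phi(t)^K\langle Q^j\rangle$. For small $\alpha$, each derivative of order one to four is a finite sum of integrals of a polynomial times the joint density, with some coordinate fixed at $t$. These derivatives have Gaussian decay in $t$, uniformly in $\alpha$. We may therefore integrate the Taylor expansion in (2) and compare its coefficients in order.

Put $u=\langle\xi_s\rangle>0$ and $c=\langle(\xi_s-u)^2\rangle=(\log\Phi)''(t)<0$.

At first order, $\langle Q\rangle=u^2\sum a_{ss'}$. This is least exactly when every site has degree $d$.

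For such hypergraphs, $\sum_{s'\ne s}a_{ss'}=p(d-1)$ for every $s$. With $\zeta_s=\xi_s-u$, the polynomial $Q$ is then $\sum a_{ss'}\zeta_s\zeta_{s'}$ plus a symmetric affine function that does not depend on the hypergraph. The functional vanishes on any monomial in which some $\zeta_s$ appears exactly once. Hence $\langle Q^2\rangle$ is a constant plus $c^2\sum a_{ss'}^2$. This is least exactly when all $a_{ss'}\le1$.

When both conditions hold, the same rule shows that $\langle Q^3\rangle$ is a constant plus $6c^3$ times the number of triangles. Since $c<0$, it is least when the number of triangles is greatest. By Lemma 1, this happens exactly for modular hypergraphs. ∎

## 5. CONCLUDING REMARKS

In the settings of Theorems 4 and 7, minimizing total covariance is necessary for optimality but does not determine the optimum. The further requirements come from the alternating signs in (8). Overlapping pairs are costly, closing the unavoidable overlaps into triangles recovers part of the cost, and pairwise overlapping quadruples are costly again. The resulting sequence of criteria resembles minimum aberration (Fries and Hunter, 1980), except that the triangle count is maximized.

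Optimal designs also cannot always be read off a single ordered list. Let $p=2$, $q\ge3$ and $\sigma_S,\sigma_R>0$, and let $n$ be a large multiple of 12. By Theorem 4, the optimum for $K=n$ consists of cliques on three sites, and the optimum for $K=3n/2$ consists of cliques on four. The second design cannot contain the first.

These results fall short of a solution for all $n$, $K$ and parameter values. We have not computed the length required in Theorem 4, and it may far exceed that of natural proteins. The margin established there is only a negative power of $n$, so we do not claim a large practical gain. Budgets that admit no module remain open.

We conjecture that for $p=2$, $d\le q$, $(d+1)\mid n$ and $K=nd/2$, disjoint cliques of sites with no repeated mutation are optimal for all Gaussian parameters. Appendix D shows that a proof by stochastic dominance would have to use more than independence and log-concavity of the noise.

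## APPENDIX

### A. Gaussian comparison

Let $Z(t_1,\dots,t_K)$ be the distribution function of a centered normal vector with unit variances and nonsingular correlation matrix $(r_{ij})$. Plackett's (1954) identity states that, for $i\ne j$,

$$\frac{\partial Z}{\partial r_{ij}}=\frac{\partial^2Z}{\partial t_i\,\partial t_j}>0 .$$

Thus raising correlations cannot lower $Z$, and by continuity this extends to singular matrices (Slepian, 1962). The increase is strict if the two matrices differ and one of them is nonsingular.

### B. The inequalities of Harris and Finner

For independent real random variables, two increasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated (Harris, 1960).

Let the $W_s$ be nonnegative functions of independent random variables, and suppose that each variable enters exactly $d$ of them. Then $E\prod_sW_s\le\prod_s(E[W_s^d])^{1/d}$ (Finner, 1992).

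### C. Existence of modules

Cliques give $(2,d)$-modules for all $d$, and their duals give $(p,2)$-modules for all $p$. Steiner triple systems give $(3,d)$-modules for all $d\ge3$ with $d\equiv0,1\pmod3$. For fixed $p$, a module exists for all sufficiently large $d$ with $p\mid d(d-1)$ (Wilson, 1975).

A Steiner triple system with no Pasch configuration exists for every order $v\equiv1,3\pmod6$ other than 7 and 13 (Grannell *et al.*, 2000). The example in Section 1 has $d=19$ and $v=39$.

### D. A counterexample with noise

Let the vertex weights take values in $\{-1,0,1\}$, and subtract from each edge sum an independent exponential variable of rate $\log6$. Given endpoint weights $x,y$, the fitness of an edge is at most zero with probability

$$6^{-(x+y)_+}=6^{-x_+}\,6^{-y_+}\big(1+5\cdot1\{xy=-1\}\big).$$

Give the three weights probabilities proportional to $(\varepsilon,\ 1-2\varepsilon,\ 6^3\varepsilon)$. On cubic graphs with 20 vertices, the probability that no edge exceeds zero is then a fixed positive multiple of

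$$E\prod_{uw}\big(1+5\cdot1\{x_ux_w=-1\}\big),$$

where the weights now have probabilities $(\varepsilon,1-2\varepsilon,\varepsilon)$.

Expand the product over edge sets. A bipartite component with $j$ vertices and $k$ edges contributes $2\cdot5^k\varepsilon^j$, and a nonbipartite component contributes zero.

Five disjoint 4-cliques contain 60 three-edge paths and 15 four-cycles. The dodecahedron contains 120 and none. The counts of all other bipartite edge sets spanning at most four vertices agree. The expectation for the cliques therefore exceeds that for the dodecahedron by

$$2(15\cdot5^4-60\cdot5^3)\,\varepsilon^4+O(\varepsilon^5)=3750\,\varepsilon^4+O(\varepsilon^5).$$

For small $\varepsilon$, the cliques are less likely to produce a positive fitness.

## REFERENCES

Cutler, J., and Radcliffe, A.J. 2014. The maximum number of complete subgraphs in a graph with given maximum degree. *J. Combin. Theory Ser. B* 104, 60–71.

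Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Fries, A., and Hunter, W.G. 1980. Minimum aberration $2^{k-p}$ designs. *Technometrics* 22, 601–608.

Grannell, M.J., Griggs, T.S., and Whitehead, C.A. 2000. The resolution of the anti-Pasch conjecture. *J. Combin. Des.* 8, 300–309.

Harris, T.E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Kiefer, J. 1975. Construction and optimality of generalized Youden designs. In Srivastava, J.N., ed., *A Survey of Statistical Design and Linear Models*, 333–353, North-Holland, Amsterdam.

Lee, J., and Seo, J. 2026. Antiferromagnetic models are clique-minimizing. arXiv:2608.17920.

Mehta, A., Nadav, U., Psomas, A., and Rubinstein, A. 2020. Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.

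Mousset, F., Noever, A., Panagiotou, K., and Samotij, W. 2020. On the probability of nonexistence in binomial subsets. *Ann. Probab.* 48, 493–525.

Mulgund, A. 2026a. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087.

Mulgund, A. 2026b. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Nov, Y., and Wein, L.M. 2005. Modeling and analysis of protein design under resource constraints. *J. Comput. Biol.* 12 (2), 247–282.

Plackett, R.L. 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Sah, A., Sawhney, M., Stoner, D., and Zhao, Y. 2019. The number of independent sets in an irregular graph. *J. Combin. Theory Ser. B* 138, 172–195.

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.

Tong, Y.L. 1988. Some majorization inequalities in multivariate statistical analysis. *SIAM Review* 30 (4), 602–622.

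Wilson, R.M. 1975. An existence theory for pairwise balanced designs, III: Proof of the existence conjectures. *J. Combin. Theory Ser. A* 18, 71–79.
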